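\documentclass{article}

\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,left=2.5cm,right=2.0cm,top=2.5cm,bottom=2.0cm]{geometry}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{R_{\mathrm{det}}}
\newcommand{\Rr}{R_{\mathrm{ran}}}
\newcommand{\eps}{\varepsilon}

\title{Online Colored Bin Packing: Randomized Ratio $7/3+\eps$ for Two Colors\\
and Tight Bounds for Vanishing Item Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the online Colored Bin Packing Problem, in which an arriving item may not be placed directly on an item of its own color. All competitive ratios are asymptotic, and randomized algorithms face an oblivious adversary.
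First, for two colors and arbitrary lengths, we give a randomized $(7/3+\eps)$-competitive algorithm. The best published ratio was $3$. The constant $7/3$ is optimal relative to the two lower bounds on the optimum that the analysis uses, and no randomized algorithm has a ratio below $2$.
Second, we determine optimal ratios in the limit where the largest item length tends to zero. For deterministic algorithms they are $2$ with two colors and $5/2$ with three or more, so known algorithms are optimal in this limit. For randomized algorithms with two colors the optimal ratio is $1+1/(3-2\ln 2)\approx 1.6197$. In particular, randomization provably helps.
\end{abstract}

\section{Introduction}

In the \textit{Bin Packing Problem} (BPP), items of given lengths must be distributed among as few bins of equal capacity as possible. In the \textit{Colored Bin Packing Problem} (CBPP), every item also has a color, and neighbors in a bin must have different colors. The case of two colors is the \textit{Black and White Bin Packing Problem}. Typical applications interleave content with advertisements, and there the items often have to be placed as they arrive.

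\citet{borges23} base their exact models for the CBPP on the fact that, offline, the feasibility of a bin depends only on its load and its color counts. They contrast this with the online setting, where order matters. That setting is the subject of this paper. Its difficulty is already visible with two colors: the first item of a bin decides for good which color can be in excess there. An algorithm may therefore own many half-empty bins and be unable to use any of them.

\subsection{Previous Works}

\citet{balogh13,balogh15} introduced the two-color problem. Their algorithm Pseudo first arranges the items into alternating sequences, ignoring lengths, and then cuts each sequence into bins by Next Fit. It is $3$-competitive, and $(1+\frac1{1-\alpha})$-competitive if all lengths are at most $\alpha\le 1/2$. They also proved a lower bound of $1+1/(2\ln2)\approx1.7213$, valid for randomized algorithms. \citet{dosa14} raised the deterministic lower bound to $2$. \citet{chen15} reached ratio $8/3$ for lengths at most $1/2$. For arbitrary lengths, we know of no published algorithm with ratio below $3$, deterministic or randomized.

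For any number of colors, \citet{bohm18} gave a deterministic algorithm that is $3.5$-competitive, and $(\frac32+\frac1{1-\alpha})$-competitive for lengths at most $\alpha\le1/2$. For three or more colors they proved deterministic lower bounds of $5/2$ in general and $3/2$ for items of length zero. The known lower bounds of $2$ and $5/2$ use items that almost fill a bin. They do not say whether the guarantees for short items can be improved.

\subsection{Related Works}

Both of our algorithms start, like Pseudo, from a partition into alternating sequences. Cutting a sequence at evenly spaced, shifted points comes from tour partitioning in vehicle routing \citep{altinkemer87}. \citet{friggstad22} combine a random shift with a reserved part of the capacity, as we do in Section~\ref{sec-cut}. Such a rule alone does not beat ratio $3$ here. The gain comes from the exchange of bins between sequences in Section~\ref{sec-share}. The algorithm of Section~\ref{sec-short-alg} uses the water-filling principle of online matching \citep{kalyanasundaram00}.

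Our lower bounds borrow several devices. Hiding a length threshold by bisection is standard in online packing \citep[see][]{balogh19}, and the use of tiny items to block nearly full-length ones is from \citet{dosa14}. The three-color stages in Section~\ref{sec-short-det} are those of the zero-length lower bound of \citet{bohm18}. The opening of the input in Section~\ref{sec-short-lb} follows an idea of \citet{balogh15}.

\subsection{Our Contributions}

Section~\ref{sec-prelim} defines the chain number, a lower bound on the optimum that refines color discrepancy and can be attained online. Section~\ref{sec-general} presents the randomized algorithm for two colors and arbitrary lengths, together with two lower bounds. Section~\ref{sec-short} proves the tight bounds for short items. Table~\ref{tab-results} summarizes the results, and Section~\ref{sec-conclusion} states what remains open.

\begin{table}[ht]
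\centering
\begin{tabular}{lllll}
\toprule
colors & lengths & algorithms & previous upper bound & optimal ratio \\ \midrule
$2$ & arbitrary & randomized & $3$ & between $2$ and $7/3$ \\
$2$ & at most $\alpha\to0$ & randomized & $2$ & exactly $1+1/(3-2\ln2)$ \\
$2$ & at most $\alpha\to0$ & deterministic & $2$ & exactly $2$ \\
$\ge3$ & at most $\alpha\to0$ & deterministic & $5/2$ & exactly $5/2$ \\ \bottomrule
\end{tabular}
\caption{Asymptotic competitive ratios. The last column is established in this paper.\label{tab-results}}
\end{table}

\section{Preliminaries\label{sec-prelim}}

We write $[k]=\{1,\dots,k\}$ and $z^+=\max\{z,0\}$.

\paragraph{Online CBPP} Items arrive one at a time, each with a length in $[0,1]$ and one of $Q$ colors. Each must be placed at once, and irrevocably, in a bin of capacity $1$. The \emph{load} of a bin is the total length of its items, and its \emph{top} is the color of its last item. An item cannot enter a bin whose top is its own color. As in all previous work on the online problem, $\OPT$ is the least number of bins in a packing that respects the order of arrival.

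An algorithm is \emph{$R$-competitive} if there is a constant $C$ such that the number $\ALG$ of bins it uses satisfies $\E[\ALG]\le R\cdot\OPT+C$ on every fixed input. We denote by $\Rd(Q,\alpha)$ and $\Rr(Q,\alpha)$ the infimum of such $R$ over deterministic and over randomized algorithms, for inputs with $Q$ colors and lengths at most $\alpha$.

Our algorithms sometimes open a bin before they have an item for it. Such a bin receives a dummy item of length zero, so that it has a top. It is counted even if it is never used.

The rest of this section assumes two colors. The first lemma is an ordered form of the discrepancy condition of \citet[Theorem~1]{borges23}.

\begin{lemma}\label{lem-bottom}
If the items of one color outnumber the others by $d$, then in every packing at least $d$ bins begin with that color.
\end{lemma}
\begin{proof}
In an alternating sequence, a color is in excess only if it comes first, and then by exactly one.
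\end{proof}

A \emph{chain} is a subsequence of the input in which any two consecutive items have different colors and total length at most $1$. The \emph{chain number} $N$ is the least number of chains that partition the input. Let $V$ be the total length of the items. Every bin is a chain, so
\[
B:=\max\{V,N\}\le\OPT .
\]
We build chains online by the following \emph{greedy rule}. Among the chains that the new item can extend, choose one whose last item is longest. If there is none, start a new chain.

\begin{lemma}\label{lem-chains}
The greedy rule produces exactly $N$ chains.
\end{lemma}
\begin{proof}
A partition into chains is a set of links between consecutive items, in which each item has at most one predecessor and at most one successor. The number of chains is the number of items minus the number of links.

Take an optimal partition that gives the items before $t$ the same predecessors as the greedy rule, and suppose that they disagree on $t$. Then the greedy rule gives $t$ a predecessor $g$, since otherwise no predecessor is available. In the optimal partition, let $h$ be the predecessor of $t$ and let $t'>t$ be the successor of $g$. Either may be absent. Remove these links and link $g$ to $t$. If both $h$ and $t'$ exist, also link $h$ to $t'$. This is allowed because $h$ has the color of $g$ and, by the greedy choice, is no longer than $g$. The number of links has not decreased, and the partitions now agree on $t$. The lemma follows by induction.
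\end{proof}

\section{Two Colors and Arbitrary Lengths\label{sec-general}}

Pseudo can pay one bin to start each sequence and two bins per unit of length. We lower the second rate to $4/3$, except for certain \emph{double cuts} that cost one more bin each. We then show that a double cut and the start of a sequence can share a bin, whichever of them comes first.

\subsection{Cutting the Chains\label{sec-cut}}

Fix an integer $k\ge2$. Build chains by the greedy rule and divide each into \emph{strands}: a strand is closed as soon as its total length reaches $k$, and the next item of the chain starts another. The strands depend only on the input. Each has length less than $k+1$, and their number $S$ satisfies
\begin{equation}\label{eq-strands}
S\le N+V/k .
\end{equation}

Every strand has a \emph{current bin} and a \emph{phase} $u\in[0,3/4]$, which is the space it may still use in that bin. When its first item arrives, we draw the initial phase $u_0$ uniformly and independently. We also open a \emph{home bin}, with top opposite to the color of that item, and make it current.

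Each item of the strand, including the first, is then handled as follows. Let $x$ be its length and let $\bar x=\min\{x,1-x\}$.
\begin{itemize}
\item \textbf{Fit} ($x\le u$). Put the item in the current bin. The phase becomes $u-x$.
\item \textbf{Single cut} ($u<\bar x$ and $u<1/4$). Put the item in a new bin, which becomes current. The phase becomes $u+(3/4-x)^+$.
\item \textbf{Double cut} ($1/4\le u<\bar x$). Put the item in a new bin. This bin and the old current bin form the \emph{reserve} of the cut. Open a second new bin, with the color of the item as its top, and make it current. The phase becomes $1-u$.
\item \textbf{Bypass} ($\bar x\le u<x$). Put the item in a new bin. The current bin and the phase do not change.
\end{itemize}
There is one exception. In a bypass we have $\bar x=1-x$, so the next item of the strand, if any, has length $z\le1-x\le u$. It is a fit, and the phase becomes $u-z$ as usual. However, we place it on the bypassed item instead of in the current bin.

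\begin{lemma}\label{lem-uniform}
The phase met by any fixed item is uniformly distributed on $[0,3/4]$.
\end{lemma}
\begin{proof}
Each rule acts on an interval of phases by a translation or a reflection. Up to endpoints, the images are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccc}
\toprule
 & fit & single cut & bypass & double cut\\ \midrule
$x\le\frac14$ & $(0,\frac34-x)$ & $(\frac34-x,\frac34)$ & -- & --\\
$\frac14<x\le\frac12$ & $(0,\frac34-x)$ & $(\frac34-x,1-x)$ & -- & $(1-x,\frac34)$\\
$\frac12<x<\frac34$ & $(0,\frac34-x)$ & $(\frac34-x,1-x)$ & $(1-x,x)$ & $(x,\frac34)$\\
$\frac34\le x$ & -- & $(0,1-x)$ & $(1-x,\frac34)$ & --\\ \bottomrule
\end{tabular}
\end{center}
In every row they tile $[0,3/4]$. Hence each item preserves the uniform distribution.
\end{proof}

\subsection{Sharing Bins\label{sec-share}}

For $j\in[k-1]$, a strand has \emph{class} $j$ if $\frac{j-1}{2k}\le u_0<\frac j{2k}$. The other strands have no class. A double cut that occurs at phase $a$, for an item of length $x$, gets the label
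\[
\lambda=\frac{a-1/4}{\bar x}\in[0,1/2)
\]
and the class $\lfloor2k\lambda\rfloor\in\{0,\dots,k-1\}$. Since $a<\bar x$ and $(2a-1)^2\ge0$, we have $\lambda\le1-\frac1{4a}\le a$. Therefore
\begin{equation}\label{eq-match}
u_0<a\quad\text{whenever a strand and a double cut have the same class.}
\end{equation}

Algorithm \textsc{CutAndShare} is the procedure of Section~\ref{sec-cut} with the two changes below. Each change \emph{matches} a strand with a double cut. Neither affects any phase.
\begin{itemize}
\item[(a)] Suppose that a strand starts and there is an unmatched double cut of its class. Match them, and open no home bin. The current bin of the strand is the bin of the reserve whose top is opposite to the color of the first item. The reserve is dissolved.
\item[(b)] Suppose that a double cut is due in a strand with current bin $G$, and there is an unmatched strand of the same class as the cut, with home bin $P$. Match them, and form no reserve.
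\begin{itemize}
\item If the top of $P$ differs from the color of the item, put the item in $P$. Open a new current bin with the color of the item as its top, and let $P'=G$.
\item Otherwise, put the item in a new bin $P'$, and make $P$ current in place of $G$.
\end{itemize}
In both cases, if $P$ was previously the current bin of a strand or a member of a reserve, then $P'$ takes over that role.
\end{itemize}
Every match saves exactly one bin.

\begin{lemma}\label{lem-feasible}
\textsc{CutAndShare} produces a feasible packing.
\end{lemma}
\begin{proof}
Define the \emph{claim} on a bin as $u$ if it is the current bin of a strand with phase $u$, as $a$ if it is in the reserve of a double cut made at phase $a$, and as $0$ otherwise. We maintain three invariants.
\begin{enumerate}
\item Every bin has at most one of these roles, and its load plus its claim is at most $1$.
\item For the home bin of an unmatched strand, load plus claim is at most the initial phase of that strand.
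\item The two bins of a reserve have different tops. The top of a current bin is opposite to the color that comes next in its strand, except just after a bypass, when it equals that color.
\end{enumerate}

Consider first the rules of Section~\ref{sec-cut}. They never increase load plus claim for an existing bin, apart from the bin of a bypass. That bin has no role and receives only two consecutive items of a chain. A new home bin has load $0$ and claim $u_0$. For the bin opened by a single cut, load plus claim is $u+3/4<1$ if $x\le3/4$, and $x+u<x+\bar x\le1$ otherwise. For the two bins opened by a double cut, it is $x+u<1$ and $1-u$. Invariant~3 follows directly from the rules.

In (a), the claim on the chosen bin drops from $a$ to $u_0$ by~\eqref{eq-match}, and the claim on the other drops to $0$. The chosen bin has the required top.

In (b), Invariant~2 and~\eqref{eq-match} show that both the load of $P$ and the claim on $P$ are less than $a$. In particular $P\ne G$, since the claim on $G$ is $a$. In the first case, the item fits in $P$ because $a+x<\bar x+x\le1$. In the second case, $P$ has room for its new claim $1-a$, and its top is the color of the item, as required. In both cases $P'$ has the top that $P$ had, and it has free space at least $a$. So it can take over the old role of $P$. Invariant~2 is no longer required of $P$. It is preserved for $G$, whose load is unchanged and whose claim decreases.

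The invariants imply that all capacity and color constraints hold.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm-main}
On every input with two colors, \textsc{CutAndShare} satisfies
\[
\E[\ALG]\le\Big(\frac73+\frac2k\Big)B+6k(k+1)\sqrt B .
\]
Consequently, $\Rr(2,1)\le7/3$.
\end{theorem}
\begin{proof}
Let $Y$ be the number of items that are not fits. Let $X_j$ and $S_j$ be the numbers of double cuts and of strands of class $j$. An unmatched strand and an unmatched double cut of the same class never coexist, so class $j\in[k-1]$ has $\min\{X_j,S_j\}$ matches. Hence
\[
\ALG\le S+Y+X_0+\sum_{j\in[k-1]}(X_j-S_j)^+ .
\]

By Lemma~\ref{lem-uniform}, an item of length $x$ fails to be a fit with probability at most $4x/3$. It causes a double cut of class $j$ only if the phase lies in a certain interval of length $\bar x/(2k)$. Thus
\[
\E[Y]\le\frac43V,\qquad \E[X_j]\le\frac{2V}{3k},\qquad \E[S_j]=\frac{2S}{3k}.
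\]
The phases of a strand depend only on its own initial phase. So $X_j-S_j$ is a sum of $S$ independent terms, one per strand. Each term has absolute value at most $4(k+1)$, because only items longer than $1/4$ cause double cuts. Since $\E[Z^+]\le(\E Z)^++\sqrt{\operatorname{Var}Z}$ for any random variable $Z$,
\[
\E[\ALG]\le S+\frac23(V-S)^++\frac43V+\frac{2V}{3k}+4k(k+1)\sqrt S .
\]
By~\eqref{eq-strands}, we have $S+\frac23(V-S)^+\le\max\{S,V\}\le(1+1/k)B$. This gives the stated bound. For fixed $k$, its last term is at most $B/k$ plus a constant, and $k$ is arbitrary.
\end{proof}

\subsection{Lower Bounds}

The constant $7/3$ cannot be improved by any online algorithm that is compared with $V$ and $N$ alone.

\begin{theorem}\label{thm-barrier}
If a randomized online algorithm satisfies $\E[\ALG]\le R\cdot B+C$ on all inputs with two colors and lengths in $(0,1/2]$, then $R\ge7/3$.
\end{theorem}
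\begin{proof}
Fix $T$ and let $n_t=2^{T-t}3^t$. For $t=0,\dots,T$, present $n_t$ white items of length $3^{-T-1}$ and then $n_t$ black items of length $1/2$. No two black items can share a bin. Note that $\sum_{i<t}n_i=2(n_t-n_0)$.

Consider the prefix that ends with the white items of round $t$. It has $N=n_t$ and $V\le n_t-n_0+1\le n_t$. Let $p_t$ and $q_t$ be the expected numbers of bins that begin with black and with white at that moment. Then $p_t+q_t\le Rn_t+C$, and $q_t\ge n_t$ by Lemma~\ref{lem-bottom}.

After the black items of round $t$, there are at least $3n_t-2n_0$ bins. Therefore, for $t<T$,
\[
p_{t+1}\ge3n_t-2n_0-q_t\ge p_t+(3-R)n_t-2n_0-C .
\]
Summing these inequalities gives
\[
(R-1)n_T+C\ge p_T\ge2(3-R)(n_T-n_0)-T(2n_0+C).
\]
Divide by $n_T=3^T$ and let $T\to\infty$. We obtain $R-1\ge2(3-R)$.
\end{proof}

Theorem~\ref{thm-barrier} is not a bound on the competitive ratio, because $\OPT$ can exceed $B$ on its inputs. For the ratio itself, we extend the bound of \citet{dosa14} to randomized algorithms.

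\begin{theorem}
$\Rr(2,1)\ge2$.
\end{theorem}
\begin{proof}
Fix $\eps\in(0,1)$ and $T$. We draw an input at random, starting from the interval $(0,\frac1{2T})$. In each of $T$ steps, present a white item whose length is the midpoint of the interval, and then toss an independent coin. With probability $\eps$, call the item \emph{kept} and pass to the upper half of the interval. Otherwise, present a black item of length $\frac1{2T}$ and pass to the lower half.

Let $\tau$ be the final midpoint and $K$ the number of kept items. The kept items are shorter than $\tau$, and all others are longer. End the input with $K$ black items of length $1-\tau$. Offline, these pair with the kept items and the rest fits in one bin, so $\OPT\le K+1$.

Let $A$ be the number of bins of the algorithm before the long items arrive. Lemma~\ref{lem-bottom} gives $A\ge K$. Such a bin can take a long item only if it was opened by a kept item. Each coin is tossed after its white item is packed, so the expected number of these bins is at most $\eps\E[A]$. Hence
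\[
\E[\ALG]\ge(1-\eps)\E[A]+\E[K]\ge(2-\eps)\eps T,
\]
while $\E[\OPT]\le\eps T+1$. Let $T\to\infty$ and then $\eps\to0$.
\end{proof}

\section{Short Items\label{sec-short}}

When all lengths tend to zero, Next Fit is optimal for the online BPP. In this limit, the competitive ratio of the CBPP therefore measures the cost of the colors alone. Throughout this section,
\[
\gamma=\frac1{3-2\ln2}\approx0.6197 .
\]

\subsection{Deterministic Algorithms\label{sec-short-det}}

The next proof shows that an adversary can send almost all the length into bins of its choice, until the algorithm opens enough other bins to avoid them altogether.

\begin{lemma}\label{lem-det}
Let $\alpha>0$ and let $n\ge2$ be even. For every deterministic algorithm, there is an input with two colors, lengths in $(0,\alpha]$ and $\OPT\le n$ on which it uses at least $2n-1$ bins. With three colors, the same holds with $5n/2-1$ bins.
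\end{lemma}
\begin{proof}
Let $\eta=\min\{\alpha,\frac1{5n}\}$. Begin with $n$ black items of length $\eta/n$, and call $n-1$ of the resulting bins \emph{old}. The input continues in rounds of at most $T=5n^2$ items.

With two colors, a round consists of $n$ white items followed by $n$ black items. With three colors, a round consists of $3n/2$ stages. A stage starts with $n$ items that alternate white, red, white, red, and so on. If the algorithm puts each of them directly on a black item, then $n$ white items follow. In either case, the stage ends with $n$ black items.

The \emph{hit} of a round is its first item placed in an old bin, if there is one. Let $K=Tn/\eta$. Up to and including the hit, the $i$-th item of the round has length $\eta K^{i-T}$. After the hit, all its items have length $\eta K^{-T}$. The input stops after the first round without a hit. Such a round occurs, because each hit has length at least $\eta K^{1-T}$ and the hits have total length at most $n-1$.

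The last round uses no old bin. With two colors, it thus uses at least $n$ other bins. With three colors, suppose first that one of its stages contains the $n$ additional white items. The alternating items of that stage leave $n/2$ bins with white top, and each additional white item adds one more. If there is no such stage, then every stage covers at most $n-1$ black tops and creates $n$. In both cases, there are at least $3n/2$ bins besides the old ones.

It remains to pack the input in $n$ bins, and we do so with all tops black between rounds. Each group of $n$ items is spread over the $n$ bins, with one exception: an alternating group that is followed by white items goes entirely into one bin. Since all tops are equal when a round starts, we may permute the bins so that its hit goes to a bin with the least total length of hits. Each bin then receives hits of total length at most $\frac{n-1}n+\eta$.

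In a round with a hit, every other item is shorter than the hit by a factor of at least $K$. Over all such rounds, these items have total length at most $Tn/K=\eta$. The last round has total length at most $2\eta$, and the initial items have total length $\eta$. Every load is therefore at most $1-\frac1n+5\eta\le1$.
\end{proof}

Combining Lemma~\ref{lem-det} with the upper bounds of \citet{balogh15} and \citet{bohm18} quoted in the introduction, we obtain the following.

\begin{theorem}
For $0<\alpha\le1/2$ and $Q\ge3$,
\[
2\le\Rd(2,\alpha)\le1+\frac1{1-\alpha}
\qquad\text{and}\qquad
\frac52\le\Rd(Q,\alpha)\le\frac32+\frac1{1-\alpha}.
\]
In particular, the limits as $\alpha\to0$ are $2$ and $5/2$.
\end{theorem}

\subsection{A Lower Bound for Randomized Algorithms\label{sec-short-lb}}

\begin{lemma}\label{lem-ran-lb}
For every $\alpha>0$, we have $\Rr(2,\alpha)\ge1+\gamma$.
\end{lemma}
\begin{proof}
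Consider an $R$-competitive algorithm with additive constant $C$. Let $h\ge1/\alpha$ be a large integer, let $T=\lfloor h\ln2\rfloor$, and let $n$ be a multiple of $h^T$. All items have length $1/(2h+1)$. Every input starts with $2hn$ alternating items, the first of them black. Let $A$ be the number of bins opened for this prefix.

Suppose that $n$ items of one color follow. If they are black, then $\OPT\le n$: cut the prefix into blocks of $2h$ items and add one item to each. If they are white, then $\OPT\le n+1$: put the first item in its own bin and cut the rest in the same way, which leaves $n$ black tops. In either case, by Lemma~\ref{lem-bottom}, the algorithm ends with at least $n$ bins that begin with this color. So the expected number of bins that begin with the other color is at most $R(n+1)+C-n$. Adding the bounds for both colors,
\begin{equation}\label{eq-few}
\E[A]\le2(R-1)n+2(R+C).
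\end{equation}

Now continue the prefix differently. Let $m_i=n(1+1/h)^i$. For $i=0,\dots,T-1$, round $i$ consists of $m_i$ black items followed by $m_i$ white items. Up to the end of round $i$, the input splits into $hn+m_0+\dots+m_i=hm_{i+1}$ pairs of a black and a white item, where we pair consecutive items in the prefix and pair the items of each round among themselves. Deal these pairs cyclically into $m_{i+1}$ bins. Pairs of the same round go to different bins, so the packing is feasible. Hence the number $A_i$ of bins of the algorithm after round $i$ satisfies $\E[A_i]\le Rm_{i+1}+C$.

The black items of round $i$ occupy distinct bins, so at least $m_i-(A_i-A)$ of them go into the first $A$ bins. The same holds for the white items. A bin holds at most $2h+1$ items, so
\[
(2h+1)A\ge2hn+2\sum_{i<T}(m_i-A_i+A).
\]
Taking expectations and using $\sum_{i<T}m_i=h(m_T-n)$, we get
\[
(2h+1-2T)\,\E[A]\ge2hn-2h\big(R(1+1/h)-1\big)(m_T-n)-2TC .
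\]
Insert~\eqref{eq-few}, divide by $2hn$, and let first $n\to\infty$ and then $h\to\infty$. Since $T/h\to\ln2$ and $m_T/n\to2$, we obtain $2(R-1)(1-\ln2)\ge1-(R-1)$. This is $R-1\ge\gamma$.
\end{proof}

\subsection{A Matching Randomized Algorithm\label{sec-short-alg}}

Fix $0<\eps\le1/10$, let $\delta=\eps^5$ and $\theta=(1-2\eps)\delta$, and assume that there are two colors and that all lengths are at most $\alpha=\eps^7$. Algorithm \textsc{Spread} places the items on \emph{piles}, which are alternating sequences of unlimited length. Each pile starts with a dummy item and is cut into bins by Next Fit. The aim is that almost every pile needs only one bin.

\paragraph{Epochs and segments} Build chains by the greedy rule, and divide the input into consecutive \emph{epochs}. Let $m_e$ be the number of chains just after the first item of epoch $e$. The epoch continues as long as its total length is at most $\theta m_e$ and there are at most $(1+\eps)m_e$ chains. An item that would violate either condition starts the next epoch.

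Within an epoch, each chain is divided into \emph{segments}. A segment ends when its length reaches $\theta/\eps$ or when the epoch ends. At most $\eps m_e$ segments end for the first reason, so the epoch has at most $M_e=\lfloor(1+2\eps)m_e\rfloor$ segments. Define
\[
U_e=\delta(M_1+\dots+M_e),\qquad n_e=\max\{U_e,M_e\}.
\]
These quantities are nondecreasing in $e$.

\paragraph{Creating piles} The \emph{surplus} of a color is the number of piles with that top minus the number of chains that end with that color. Piles are created in two situations, in each case before the current item is placed.
\begin{itemize}
\item At the start of epoch $e$, while there are fewer than $2\gamma n_e+(1-\gamma)M_e$ piles, create a pile whose top is a color of least surplus.
\item When an item starts a new chain and the opposite color has surplus $0$, create a pile whose top is that opposite color.
\end{itemize}

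\paragraph{Placing items} Number the piles in order of creation, and give each a counter that starts at $0$. At the start of epoch $e$, after the first rule above, there are at least $M_e$ piles. Select as \emph{targets} the $M_e$ piles with the smallest counters, preferring smaller numbers in a tie, and increase their counters by $1$. Order the targets uniformly at random, independently of other epochs. The $i$-th segment that starts in the epoch is assigned the $i$-th target. That pile is \emph{busy} from the placement of the first item of the segment until the segment ends.

Every item goes to the pile of its segment, with one exception. If the first item of a segment has the same color as the top of that pile, it is a \emph{stray}. A stray goes to any pile that is not busy and has the opposite top.

The epochs, segments, surpluses, counters and target sets all depend only on the input.

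\begin{lemma}\label{lem-piles}
Every item can be placed as described, and during epoch $e$ there are at most $(1+\gamma)n_e+2$ piles.
\end{lemma}
\begin{proof}
An item that extends a chain changes neither surplus. An item that starts a chain lowers the surplus of the opposite color by one and leaves the other unchanged. By the second creation rule, both surpluses stay nonnegative.

After the first item of a segment is placed, the top of the assigned pile is the color of that item, whether or not it was a stray. No other segment touches the pile while it is busy. So the remaining items of the segment can be placed there, and the top of each busy pile is the last color of its chain.

Consider a stray, say a black one. If it extends a chain, that chain ends with white and has no busy pile. If it starts a chain, white has positive surplus just before the stray is placed. In both cases, some pile with white top is not busy.

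It remains to count. When the first rule creates a pile, there are at least $m_e-1$ chains, and $(1-\gamma)M_e\le m_e$. The two surpluses then add up to less than $2\gamma n_e+1$, and the smaller one is increased. The second rule raises a surplus only to $1$. Hence no surplus ever exceeds $\gamma n_e+2$. The first rule leaves at most $(1+\gamma)n_e+1$ piles when it creates one. The second applies only when one surplus is $0$ and there are at most $M_e-1$ chains, so it leaves at most $M_e+\gamma n_e+2$ piles.
\end{proof}

The constant $\gamma$ comes from the next lemma.

\begin{lemma}\label{lem-counter}
No counter exceeds $1/\delta+1$.
\end{lemma}
\begin{proof}
By the tie-breaking rule, the counters are always nonincreasing in the pile number. We maintain a partition of the piles into intervals, called blocks, in which each new pile is a singleton. When targets are selected, let $\ell$ be the largest counter of a target before the increase. Merge all blocks that contain a pile with counter $\ell$.

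By induction, the counters within a block differ by at most one. Indeed, the merged blocks have counters in $\{\ell-1,\ell,\ell+1\}$ before the increase and in $\{\ell,\ell+1\}$ after it. Any other block consists only of targets or contains none.

Let $[j]$ be the first block at the end of the input. Suppose that at some selection a pile $i\le j$ was a target while an existing pile $i'>j$ was not. By monotonicity, both had counter $\ell$, so their blocks were merged, a contradiction. Thus the number $t_e$ of targets in $[j]$ in epoch $e$ satisfies
\[
t_e\le\big(M_e+j-2\gamma n_e-(1-\gamma)M_e\big)^+=\big(\gamma M_e-(2\gamma n_e-j)\big)^+ .
\]
If $U_e>j/(2\gamma)$, then $2\gamma n_e-j>0$. Multiplying this term by $M_e/n_e\le1$ gives
\[
t_e\le M_e(j/n_e-\gamma)^+\le M_e(j/U_e-\gamma)^+ .
\]
In every case $t_e\le M_e\,g(U_e)$, where $g(u)=1$ for $u\le j/(2\gamma)$ and $g(u)=(j/u-\gamma)^+$ for larger $u$. The function $g$ is nonincreasing, and $\delta M_e=U_e-U_{e-1}$ with $U_0=0$. Therefore
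\[
\delta\sum_et_e\le\int_0^\infty g(u)\,du=j\Big(\frac1{2\gamma}+\ln2-\frac12\Big)=j .
\]
So the average counter in $[j]$ is at most $1/\delta$. The largest counter of all is that of pile $1$, which exceeds this average by at most one.
\end{proof}

\begin{lemma}\label{lem-spread}
\textsc{Spread} satisfies $\E[\ALG]\le(1+\gamma+O(\eps))B+O(1)$, with absolute implied constants.
\end{lemma}
\begin{proof}
An epoch that is ended by the length condition has length more than $(\theta-\alpha)m_e$. The sum of $\delta M_e$ over these epochs is therefore at most
\[
\frac{(1+2\eps)\delta}{\theta-\alpha}\,V=(1+O(\eps))V.
\]
Every other epoch, except the last, has $m_{e+1}>(1+\eps)m_e$. Over these epochs and the last one, the sum of $m_e$ is $O(N/\eps)$. Hence $U_e\le n_e\le(1+O(\eps))B$ for all $e$. By Lemma~\ref{lem-piles}, there are at most $(1+\gamma+O(\eps))B+2$ piles.

Fix a pile, and let $Z$ be the total length of the segments assigned to it. This is a sum of independent terms, one for each epoch in which the pile is a target. Each term has mean at most $\theta m_e/M_e\le\theta$, and it lies between $0$ and $\theta/\eps+\alpha\le2\eps^4$. By Lemma~\ref{lem-counter},
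\[
\E[Z]\le\theta(1/\delta+1)\le1-\eps,\qquad \operatorname{Var}Z\le2\eps^4\,\E[Z]\le2\eps^4 .
\]
It follows that $\E[(Z-1+\eps)^+]\le2\eps^2$.

The total length $\Lambda$ of the pile is at most $Z$ plus the length of the strays on it. There is at most one stray per segment, so all strays together have length at most $\alpha\sum_eM_e=O(\eps^2B)$. Writing $\xi=(\Lambda-1+\eps)^+$, the expected sum of $\xi$ over all piles is thus $O(\eps^2(B+1))$.

A pile with $\Lambda\le1$ needs one bin. Otherwise $\xi>\eps$, and Next Fit uses at most $1+2\Lambda\le1+2(1+\xi)\le1+4\xi/\eps$ bins. The expected number of bins beyond one per pile is therefore $O(\eps(B+1))$.
\end{proof}

Lemmas~\ref{lem-ran-lb} and~\ref{lem-spread} give our last theorem.

\begin{theorem}
As $\alpha\to0$, we have $1+\gamma\le\Rr(2,\alpha)\le1+\gamma+O(\alpha^{1/7})$. Hence
\[
\lim_{\alpha\to0}\Rr(2,\alpha)=1+\frac1{3-2\ln2},
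\]
and $\Rr(2,\alpha)<\Rd(2,\alpha)$ for all sufficiently small $\alpha>0$.
\end{theorem}

\section{Concluding Remarks\label{sec-conclusion}}

We have reduced the competitive ratio for two colors from $3$ to $7/3+\eps$ by means of randomization. For vanishing lengths, we have determined the optimal deterministic ratio for every number of colors and the optimal randomized ratio for two colors.

For arbitrary lengths we do not determine the optimal randomized ratio, which lies between $2$ and $7/3$. By Theorem~\ref{thm-barrier}, a better upper bound needs more information about the optimum than the total length and the chain number. We also leave open whether a deterministic algorithm can reach $7/3$, and what the optimal randomized ratio is for short items of three or more colors.

\end{document}
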